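\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}
\newcommand{\sS}{\mathsf S}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large\textbf{Optimal Sample--Movement Trade-offs for\\[3pt] Monotone Inverse Variational Inequalities}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

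\section*{Abstract}
In a stochastic inverse variational inequality (SIVI), each query is a control, such as a toll vector, applied to a running system. We determine, up to logarithmic factors, the dimension-free number of samples needed when the total movement of the control is limited. Suppose the response is monotone and $L$-Lipschitz, the noise has variance at most $\sigma^2>0$, and a solution has norm at most $D$. Put $\kappa=LD/\epsilon$. The answer depends on a known bound $\theta\in[0,\pi/2]$ on the asymmetry angle of the response. This angle is defined through cyclic inequalities. It is $0$ for gradients, at most $\pi/2$ for every monotone map, and equal to the angle of the numerical range for affine maps. For large $\kappa$ and an expected movement budget $V\ge CD\log^2\kappa$, reaching root-mean-square residual $\epsilon$ takes
\[
\widetilde\Theta\Big(\kappa^{\frac{\pi}{2\pi-2\theta}}+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}\,\frac{D^2}{V^2}\,\kappa^{\frac{4\theta-\pi}{2\pi-2\theta}}\Big)
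\]
samples. Thus there is a transition at $45$ degrees. Up to that angle, nearly minimal movement is compatible with $\widetilde O(\epsilon^{-2})$ samples. Beyond it the exponent grows, reaching $3$ for general monotone responses. The upper bound is attained by a projection method with momentum of fractional order. The lower bound holds for all randomized methods, already for affine responses with additive Gaussian noise in high dimension.

\section{Introduction}
Let $X\subseteq\R^n$ be nonempty, closed and convex, and let $F(x)=\E[G(x,\xi)]$ be the mean response of a system to a control $x\in\R^n$. The stochastic inverse variational inequality asks for $x^\star$ such that
\begin{align}\label{sivi}\tag{SIVI}
F(x^\star)\in X,\qquad \ip{y-F(x^\star)}{x^\star}\ge0\quad\forall y\in X.
\end{align}
Such problems describe a regulator who steers an equilibrium that can be observed but not inverted \cite{he2010,he2011}. Accuracy is measured by the residual $H(x,\eta)=F(x)-\bP_X(F(x)-\eta x)$, where $\eta>0$. Throughout, $\epsilon$ bounds the root-mean-square residual.

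A rate for co-coercive responses was proved in \cite{alizadeh2023}. Smith, Alizadeh and Jalilzadeh \cite{smith2026} removed co-coercivity by combining Tikhonov regularization with growing batches. In our normalization they use $O(\epsilon^{-4})$ iterations and $O(\epsilon^{-8-\delta})$ samples for any $\delta>0$. They ask for better oracle complexity and for sharper rates under additional structure. Since \eqref{sivi} is a monotone inclusion, recursive regularization \cite{allenzhu2018,chenluo2024} applies to it. Recent constrained and composite versions of that technique \cite{ji2026,leekim2026} use $\widetilde O(LD/\epsilon+\sigma^2/\epsilon^2)$ samples, which is nearly optimal for general monotone maps.

These bounds charge nothing for changing the control. A regulator, however, must post every toll that the algorithm queries, and users must adapt to it. We therefore also charge the total variation $\sum_t\|x_t-x_{t-1}\|$ of the posted controls. Movement of order $D$ is needed merely to reach a solution. Can the optimal sample complexity be attained with about that much movement? If not, what is the exchange rate between movement and samples, and which property of the response determines it? Path lengths have been studied for gradient descent \cite{gupta2021}, and switching costs for bandits \cite{dekel2014}, but we know of no answer to these questions for monotone problems.

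The relevant property turns out to be the angle of the response (Definition~\ref{def:angle}). Let $F(x)=(M+S)x+b$, with $M$ symmetric positive definite and $S$ skew-symmetric. Its angle is given by $\tan\theta=\|M^{-1/2}SM^{-1/2}\|$. An equivalent measure of asymmetry is used in traffic equilibrium \cite{perakis2007}.

\subsection{Applications}
The angle suits inverse problems because it is preserved by inversion, by convex constraints and by averaging (Lemma~\ref{lem:calculus}). A bound on the asymmetry of the users' costs is therefore also a bound for the black-box response.

\textbf{Road pricing with asymmetric interactions.} In scenario $\xi$, let the flow $a$ range over a closed convex set $K_\xi$, with cost $C_\xi(a)=\nabla\psi_\xi(a)+B_\xi a$. Here $\psi_\xi$ is a convex congestion potential, and the matrix $B_\xi$ describes interactions between links or vehicle classes. Writing tolls as negative subsidies, the equilibrium and the observed response are given by
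\[
0\in C_\xi(a)+N_{K_\xi}(a)-E^\top x,\qquad G(x,\xi)=Ea.
\]
If the costs are uniformly strongly monotone, then $F$ is Lipschitz. It is typically nonlinear and nondifferentiable. If every $B_\xi$ has angle at most $\theta$, then so does $F$.

\textbf{Resource-constrained network equilibrium.} The supply--demand model of \cite{he2010,smith2026} has the same form, with $E$ aggregating shipments. Separable costs and prices give angle $0$. The affine test problem of \cite{smith2026} has a purely skew-symmetric block, and hence angle $\pi/2$.

\subsection{Contribution}
Let $F$ be $L$-Lipschitz with angle at most $\theta$, let the noise variance be at most $\sigma^2$, and let a solution have norm at most $D$. These four bounds are known to the method. Put
\begin{equation}\label{eq:Psi}
\kappa=\frac{LD}{\epsilon},\qquad \gamma=1-\frac{2\theta}{\pi},\qquad
\Psi=\kappa^{\frac1{1+\gamma}}+\frac{\sigma^2}{\epsilon^2}\Big(1+\frac{D^2}{V^2}\,\kappa^{\frac{1-2\gamma}{1+\gamma}}\Big).
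\end{equation}
\begin{enumerate}[(i)]
\item For $V\ge CD\log^2\kappa$, we give a projection method that reaches residual $\epsilon$ with expected movement at most $V$ and $\widetilde O(\Psi)$ samples (Theorem~\ref{thm:upper}).
\item For $\sigma>0$ and in sufficiently high dimension, every randomized method needs $\Omega(\Psi)$ samples (Theorem~\ref{thm:lower}). The case $\theta=\pi/2$ is exactly the monotone Lipschitz class of \cite{smith2026}. There, nearly minimal movement costs $\widetilde\Theta(\epsilon^{-3})$ samples, and sample-optimal methods must move $\widetilde\Omega(\epsilon^{-1/2})$. Co-coercivity does not remove this cost. It disappears exactly when $\theta\le\pi/4$.
\item Without noise, the method needs $\widetilde O(\kappa^{\pi/(2\pi-2\theta)})$ evaluations, and no deterministic method has a better dimension-free exponent (Theorem~\ref{thm:det}). This interpolates between the orders $\sqrt\kappa$ for gradients and $\kappa$ for monotone maps.
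\end{enumerate}

Acceleration governed by the numerical range or the spectrum is classical for linear systems, and it has been studied for games \cite{eiermann1993,azizian2020}. Accelerated methods also exist for a gradient plus a monotone map, when the two can be evaluated separately \cite{clo2017}. Our bounds are global, allow nonlinear maps and constraints, and use only samples of $F$. At $\theta=0$ the sample bound is known in essence \cite{lan2012,foster2019}.

Several tools are borrowed. Pairing a monotone map with a matrix that has nonpositive off-diagonal entries is the multiplier method of Zames--Falb and Willems--Brockett \cite{zames1968,willems1968}; see also \cite{lessard2016}. Our momentum weights are those of Gr\"unwald--Letnikov fractional differences \cite{lubich1986}. The forward correction follows \cite{tseng2000,malitsky2020}, and the outer loop is recursive regularization. Rotated chains are standard in lower bounds \cite{nemirovsky1992,woodworth2016}. The main new steps are an energy estimate that controls both the error and the movement (Lemma~\ref{lem:energy}), and an inequality that limits how fast information travels along a chain when the movement is small (Lemma~\ref{lem:prop}).

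\section{Preliminaries}
{\bf Notation.} The norm $\|\cdot\|$ is Euclidean, $\bP_X$ is the projection onto $X$, and $N_X$ is the normal cone. The letters $c,C$ denote positive universal constants that may change from line to line. A tilde over $O$, $\Omega$ or $\Theta$ hides powers of $\log\kappa$.

For $\phi\in[0,\pi/2]$, let $\Sigma_\phi=\{re^{\mathrm i\psi}:r\ge0,\ |\psi|\le\phi\}$. A real square matrix $Q$ is \emph{$\phi$-sectorial} if $\zeta^*Q\zeta\in\Sigma_\phi$ for every complex vector $\zeta$. This property is preserved by transposition, inversion and congruence. A \emph{Laplacian} is a square matrix with nonpositive off-diagonal entries and zero row and column sums.

\begin{definition}\label{def:angle}
Let $\theta\in[0,\pi/2]$. A set-valued map $A$ has \emph{angle at most $\theta$}, written $A\in\M_\theta$, if
\begin{equation}\label{eq:angle}
\sum_{i,j}Q_{ij}\ip{u_i}{x_j}\ge0
\end{equation}
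for every finite family $u_i\in A(x_i)$ and every $(\pi/2-\theta)$-sectorial Laplacian $Q$.
\end{definition}

The classes $\M_\theta$ increase with $\theta$. Like the $m$-cyclically monotone classes studied by Asplund \cite{asplund1970}, they lie between subdifferentials and general monotone maps.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}[(i)]
\item $\M_{\pi/2}$ is the class of monotone maps.
\item Subdifferentials of convex functions belong to $\M_0$.
\item The map $x\mapsto Bx+b$ belongs to $\M_\theta$ if and only if $B$ is $\theta$-sectorial.
\item $\M_\theta$ is closed under sums, expectations, inversion $A\mapsto A^{-1}$, and $A\mapsto E^\top A(E\,\cdot)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The $0$-sectorial Laplacians are the symmetric ones. For them, the sum in \eqref{eq:angle} equals $\sum_{i<j}|Q_{ij}|\ip{u_i-u_j}{x_i-x_j}$.

(ii) If $u_i\in\partial f(x_i)$, the sum equals $\sum_{i\ne j}|Q_{ij}|\ip{u_i}{x_i-x_j}\ge\sum_{i\ne j}|Q_{ij}|(f(x_i)-f(x_j))=0$.

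(iii) The case $\theta=\pi/2$ follows from (i), and sufficiency for $\theta=0$ follows from (ii). Let $0<\theta<\pi/2$ and let $B$ be $\theta$-sectorial. The offset $b$ does not contribute to \eqref{eq:angle}, and the matrix $P_{ij}=\ip{Bx_i}{x_j}$ is $\theta$-sectorial. Let subscripts $s$ and $a$ denote symmetric and antisymmetric parts. The Hermitian matrices $\cot\theta\,Q_s+\mathrm iQ_a$ and $\tan\theta\,P_s+\mathrm iP_a$ are positive semidefinite. The trace of their product is $\sum_{i,j}Q_{ij}P_{ij}$, which is therefore nonnegative.

For necessity, let $\gamma=1-2\theta/\pi>0$, let $\Pi$ be the cyclic shift of order $m\ge3$, and take $Q=(I-\Pi)^\gamma$. The binomial series shows that $Q$ is a Laplacian. It is normal with spectrum in $\Sigma_{\gamma\pi/2}$. Apply \eqref{eq:angle} to $x_j=\operatorname{Re}(\zeta e^{\pm2\pi\mathrm ij/m})$, normalize, and let $m\to\infty$. This gives $\operatorname{Re}(e^{\pm\mathrm i\gamma\pi/2}\zeta^*B\zeta)\ge0$. Together with monotonicity, it yields $\zeta^*B\zeta\in\Sigma_\theta$.

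(iv) Inequality \eqref{eq:angle} is linear in the $u_i$. Inversion replaces $Q$ by $Q^\top$. Finally, $\ip{E^\top u_i}{x_j}=\ip{u_i}{Ex_j}$.
\end{proof}

\begin{assumption}\label{as:noise}
Oracle calls use independent samples, with $\E[G(x,\xi)]=F(x)$ and $\E\|G(x,\xi)-F(x)\|^2\le\sigma^2$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:problem}
The map $F:\R^n\to\R^n$ is $L$-Lipschitz and belongs to $\M_\theta$. Problem \eqref{sivi} has a solution with $\|x^\star\|\le D$.
\end{assumption}

\begin{definition}
Suppose a method queries $x_1,\dots,x_N$ and returns $x_{N+1}$, and put $x_0=0$. Its \emph{movement} is $\sum_{t=1}^{N+1}\|x_t-x_{t-1}\|$. It is an \emph{$(\epsilon,V)$-method} for a class of instances if, on each instance, its expected movement is at most $V$ and $\E\|H(x_{N+1},\eta)\|^2\le\epsilon^2$ for every $\eta>0$.
\end{definition}

\section{Proposed Method}
We first rewrite \eqref{sivi} as an inclusion. Define
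\[
g(x)=\sup_{y\in X}\ip{-x}{y},\qquad A=F+\partial g,\qquad \bJ_\tau(v)=v+\tau\bP_X(-v/\tau).
\]

\begin{lemma}\label{lem:inclusion}
Under Assumption~\ref{as:problem}, $A$ is maximally monotone and belongs to $\M_\theta$. Its zeros are the solutions of \eqref{sivi}. Moreover, $\bJ_\tau=(I+\tau\partial g)^{-1}$, and $\|H(x,\eta)\|\le\|u\|$ for all $u\in A(x)$ and $\eta>0$.
\end{lemma}
\begin{proof}
Maximality is the standard sum rule \cite{bauschke2017}, and $A\in\M_\theta$ by Lemma~\ref{lem:calculus}. We have $-y\in\partial g(x)$ if and only if $y\in X$ and $-x\in N_X(y)$. This identifies the zeros of $A$ and the resolvent of $\partial g$. For such $y$ we have $y=\bP_X(y-\eta x)$, so
\[
H(x,\eta)=(I-\bP_X)(F(x)-\eta x)-(I-\bP_X)(y-\eta x).
\]
Since $I-\bP_X$ is nonexpansive, $\|H(x,\eta)\|\le\|F(x)-y\|$.
\end{proof}

Algorithm~\ref{alg:inner} approximates the zero of the regularized map $A+\lambda(\cdot-z)$. It replaces the first difference of a gradient method, and the second difference of a momentum method, by a difference of order $\alpha$ just below $1+\gamma$. The small gap $1+\gamma-\alpha$ damps the oscillations excited by noise. The stepsize grows geometrically from a very small value, which keeps the initial error from exciting them. We write $\widehat F_b(x)$ for the mean of $b$ fresh samples at $x$.

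\begin{algorithm}[H]
\caption{Fractional Inverse Projection, $\mathrm{FIP}(\bar x,z,\lambda)$}\label{alg:inner}
\begin{algorithmic}
\STATE {\bf Parameters}: $h\in(0,e^{-3}]$, batch size $b$, universal constant $K$
\STATE $\ell=\log(1/h)$, \ $q=1-h$, \ $\alpha=1+\gamma-1/\ell$, \ $T=\lceil3\ell/h\rceil$
\STATE $\bar\tau=K\ell^2h^{1+\gamma}/\lambda$, \ $\tau_t=\bar\tau q^{T-t}$
\STATE $x_0=\bJ_{\bar\tau}\big(\bar x-\bar\tau[\widehat F_b(\bar x)+\lambda(\bar x-z)]\big)$, \ $\hat e_0=0$
\FOR{$t=1,\dots,T$}
\STATE $p_t=x_0-\sum_{i=1}^{t-1}\binom{\alpha}{i}(-q^2)^i(x_{t-i}-x_0)$
\STATE $\hat f_t=\widehat F_b(p_t)+\lambda(p_t-z)$
\STATE $x_t=\bJ_{\tau_t}(p_t-\tau_t\hat f_t-\hat e_{t-1})$
\STATE $\hat e_t=\tau_t\big(\widehat F_b(x_t)+\lambda(x_t-z)-\hat f_t\big)$
\ENDFOR
\RETURN $\bar x^+=\sum_{t=1}^T\tau_tx_t\big/\sum_{t=1}^T\tau_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Regularized Fractional Inverse Projection (R-FIP)}\label{alg:outer}
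\begin{algorithmic}
\STATE $J=\lceil\log_2(30\kappa)\rceil$, \ $\lambda_j=2^{j-J}L$, \ $\bar x_{-1}=z_0=0$, \ $b'=\lceil1+81\sigma^2/\epsilon^2\rceil$
\FOR{$j=0,\dots,J$}
\STATE $\bar x_j=\mathrm{FIP}(\bar x_{j-1},z_j,\lambda_j)$, \quad $z_{j+1}=(z_j+\bar x_j)/2$
\ENDFOR
\RETURN $\hat x=\bJ_{1/L}\big(\bar x_J-\widehat F_{b'}(\bar x_J)/L\big)$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We regard the iterates as sequences indexed by $\mathbb Z$. Let $(\sS w)_t=w_{t-1}$, and set
\[
\sD=1-q^2\sS,\qquad \sE=1-q\sS.
\]
Real powers of $\sD$ and $\sE$ are defined by their absolutely convergent binomial series. They commute, and they are causal: the output at time $t$ depends only on the inputs up to time $t$.

For $\omega\in[-\pi,\pi]$, put $[\omega]=h+|\omega|$. For a sequence $w$ with Fourier transform $\widehat w$, define
\[
\|w\|_r^2=\frac1{2\pi}\int_{-\pi}^\pi[\omega]^{2r}\|\widehat w(\omega)\|^2\,d\omega .
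\]
Thus $\|\cdot\|_0$ is the $\ell_2$ norm. For $s\in\{q,q^2\}$ we have
\begin{equation}\label{eq:symbol}
c[\omega]\le|1-se^{\mathrm i\omega}|\le C[\omega],\qquad |\arg(1-se^{\mathrm i\omega})|<\frac\pi2,\qquad c\le[\omega]^{1/\ell}\le C.
\end{equation}
The last bound holds because $h^{1/\ell}=e^{-1}$. We use the formula $\tau_t=\bar\tau q^{T-t}$ for all integers $t\le T$.

The angle enters the analysis only through the following inequality.

\begin{lemma}\label{lem:mult}
Let $\mathcal A\in\M_\theta$, $0\in\mathcal A(x^*)$ and $0\le\rho\le1-\gamma$. Let $u_t\in\mathcal A(x_t)$ for $t\le T$, with $(x_t,u_t)=(x_0,u_0)$ for $t\le0$. Put $y_t=x_t-x^*$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_\rho:=\sum_{t\le T}\tau_t\ip{(\sD^\rho u)_t}{(\sD^{\rho+\gamma}y)_t}\ge0.
\end{equation}
If also $\mathcal A-\lambda I\in\M_\theta$ for some $\lambda>0$, then $\Gamma_0\ge\lambda h^\gamma\sum_{t\le T}\tau_t\|y_t\|^2$.
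\end{lemma}
\begin{proof}
For $a\in[0,1]$ we have $\sD^a=1-\sum_{i\ge1}m_iq^{2i}\sS^i$, where the $m_i$ are nonnegative and nonincreasing, and $\sum_im_i\le1$. Let $b_i$ and $c_i$ be the coefficients of $\sD^\rho$ and $\sD^{\rho+\gamma}$. Then $\Gamma_\rho=\sum_{s,t\le T}Q_{st}\ip{u_s}{y_t}$, where
\[
Q_{st}=\sum_{k=\max(s,t)}^T\tau_k\,b_{k-s}\,c_{k-t}.
\]
The entries of $Q$ are absolutely summable.

We first check signs. For $s>t$,
\[
Q_{st}=\tau_s\Big(c_{s-t}+\sum_{i=1}^{T-s}q^{-i}b_i\,c_{s-t+i}\Big)\le0,
\]
because $c_{s-t}\le0$, $|c_{s-t+i}|\le|c_{s-t}|$ and $\sum_{i\ge1}q^{-i}|b_i|\le1$. The sum of row $s$ is
\[
(1-q^2)^{\rho+\gamma}\,\tau_s\Big(1+\sum_{i=1}^{T-s}q^{-i}b_i\Big)\ge0.
\]
Exchanging the roles of $b$ and $c$ gives the same signs for $s<t$ and for the column sums.

Next we check the sector. For a bounded complex sequence $\zeta$, put $\psi_t=\sqrt{\tau_t}\,(\sD^\rho\zeta)_t$ for $t\le T$ and $\psi_t=0$ for $t>T$. By Parseval's identity,
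\begin{equation}\label{eq:sector}
\zeta^*Q\zeta=\sum_t\overline{\psi_t}\,\big((1-q^{3/2}\sS)^\gamma\psi\big)_t\in\Sigma_{\gamma\pi/2}=\Sigma_{\pi/2-\theta}.
\end{equation}

Finally we pass to a finite matrix. For a vector $\zeta$ indexed by $\{*,0,\dots,T\}$, define $(\Pi\zeta)_t=\zeta_{\max(t,0)}-\zeta_*$ for $t\le T$. The matrix $\Pi^\top Q\Pi$ has zero row and column sums. Its off-diagonal entries are nonpositive by the sign conditions, and it is $(\pi/2-\theta)$-sectorial by \eqref{eq:sector}. Apply \eqref{eq:angle} to this matrix, with the pair $(x^*,0)$ at the index $*$. The result is \eqref{eq:Gamma}.

For the last claim, apply \eqref{eq:Gamma} with $\rho=0$ to $\mathcal A-\lambda(\cdot-x^*)$. This gives $\Gamma_0\ge\lambda\sum_{t\le T}\tau_t\ip{y_t}{(\sD^\gamma y)_t}$. Now use the identity in \eqref{eq:sector} and the bound $\operatorname{Re}(1-q^{3/2}e^{\mathrm i\omega})^\gamma\ge(1-q^{3/2})^\gamma\ge h^\gamma$, which follows from the binomial series.
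\end{proof}

Fix one call of Algorithm~\ref{alg:inner} with $0<\lambda\le L$, and condition on its inputs. Let
\[
F_\lambda=F+\lambda(\cdot-z),\qquad \mathcal A=F_\lambda+\partial g,\qquad \sigma_b=\sigma/\sqrt b.
\]
Let $x^*$ be the zero of $\mathcal A$, and put $\Delta=\|\bar x-x^*\|$. For $0\le t\le T$, the resolvent step that produces $x_t$ selects an element of $\partial g(x_t)$. Adding $F_\lambda(x_t)$ to it gives $u_t\in\mathcal A(x_t)$. Extend $(x_t,u_t)$ by $(x_0,u_0)$ for $t<0$, and put $w_t=x_t-x_0$. By the definition of $p_t$,
\begin{equation}\label{eq:pred}
x_t-p_t=(\sD^\alpha w)_t,\qquad 1\le t\le T.
\end{equation}

\begin{lemma}\label{lem:energy}
Suppose Assumptions~\ref{as:noise} and \ref{as:problem} hold. There are universal constants $c_0\in(0,1]$ and $C$, independent of $K$, with the following property. Let $L\bar\tau\le c_0/\ell$ and $0\le\rho\le\min\{1/2,1-\gamma\}$, and put $v=\one_{[1,T]}\sD^{\rho+\gamma}w$. Then
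\[
\E[\Gamma_\rho]+\frac1\ell\,\E\|v\|_{1/2}^2\le C\ell^2\Big(h^{2(\rho+\gamma)}\Delta^2+\frac{\bar\tau^2\sigma_b^2}{h}\Big).
\]
Moreover, $\E\|x_0-\bar x\|\le3(\Delta+\bar\tau\sigma_b)$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

We use this estimate twice. The choice $\rho=0$ bounds the error, and the choice $\rho=(1/2-\gamma)_+$ bounds the movement.

\begin{lemma}\label{lem:stage}
Suppose Assumptions~\ref{as:noise} and \ref{as:problem} hold, $K\ge1$ is a sufficiently large universal constant, and $L\bar\tau\le c_0/\ell$. Then
\begin{equation}\label{eq:contract}
\E\|\bar x^+-x^*\|^2\le\frac{\Delta^2}{16}+\frac{C\ell^4h\sigma_b^2}{\lambda^2}.
\end{equation}
The expected length of the path $\bar x,p_1,x_1,\dots,p_T,x_T,\bar x^+$ is at most
\begin{equation}\label{eq:length}
C\ell^2\Delta+\frac{C\ell^4h^{\min\{\gamma,1/2\}}\sigma_b}{\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
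We have $\sum_{t=1}^T\tau_t\ge\bar\tau/(2h)$. Convexity and Lemmas~\ref{lem:mult} and \ref{lem:energy} give
\[
\E\|\bar x^+-x^*\|^2\le\frac{2h}{\bar\tau}\cdot\frac{\E[\Gamma_0]}{\lambda h^\gamma}
\le\frac{C}{K}\Delta^2+\frac{CK\ell^4h\sigma_b^2}{\lambda^2}.
\]
Fixing $K\ge16C$ proves \eqref{eq:contract}.

Since $p_1=x_0$ and $\bar x^+$ is a convex combination of the iterates, the length of the path is at most
\[
\|x_0-\bar x\|+2\sum_{t=1}^T\big(\|x_t-x_{t-1}\|+\|x_t-p_t\|\big).
\]
Put $\bar\gamma=\max\{\gamma,1/2\}$, and take $\rho=\bar\gamma-\gamma$ in Lemma~\ref{lem:energy}. By causality and \eqref{eq:pred}, the two differences in the sum agree on $[1,T]$ with $(1-\sS)\sD^{-\bar\gamma}v$ and $\sD^{\alpha-\bar\gamma}v$. By \eqref{eq:symbol}, both operators have symbols bounded by
\[
C[\omega]^{1-\bar\gamma}\le Ch^{1/2-\bar\gamma}[\omega]^{1/2}.
\]
By the Cauchy--Schwarz inequality, the expected value of the sum is at most
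\[
C\sqrt T\,h^{1/2-\bar\gamma}\,\E\|v\|_{1/2}\le C\ell^2\big(\Delta+h^{-1/2-\bar\gamma}\,\bar\tau\sigma_b\big).
\]
This bound also dominates $\E\|x_0-\bar x\|$. Substituting the value of $\bar\tau$ gives \eqref{eq:length}.
\end{proof}

We now choose the parameters. Let $h$ be the largest number in $(0,e^{-3}]$ such that $Kh^{1+\gamma}\log^3(1/h)\le c_02^{-J}$. Then $L\bar\tau\le c_0/\ell$ in every call made by Algorithm~\ref{alg:outer}. For $\kappa\ge2$ we also have
\begin{equation}\label{eq:h}
c\log\kappa\le\ell\le C\log\kappa,\qquad J\le C\ell,\qquad 1/h\le C(\kappa\ell^3)^{1/(1+\gamma)}.
\end{equation}
For a sufficiently large universal constant $C_1$, let
\begin{equation}\label{eq:b}
b=\Big\lceil1+C_1\frac{\sigma^2}{\epsilon^2}\Big(\ell^6h+\ell^8h^{\min\{2\gamma,1\}}\frac{D^2}{V^2}\Big)\Big\rceil.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:noise} and \ref{as:problem} hold. Let $\kappa\ge2$ and $V\ge C_0D\log^2\kappa$, where $C_0$ is a sufficiently large universal constant. With the parameters above, R-FIP is an $(\epsilon,V)$-method. It uses $O(\Psi\log^{13}\kappa)$ samples, and $O(\kappa^{1/(1+\gamma)}\log^5\kappa)$ projections and changes of the control.
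\end{theorem}
\begin{proof}
Let $x_j^*$ be the zero of $A_j=A+\lambda_j(\cdot-z_j)$. The definitions give $A_{j+1}=A_j+\lambda_j(\cdot-\bar x_j)$. Hence $x_{j+1}^*=(I+A_j/\lambda_j)^{-1}(\bar x_j)$, and also $x_0^*=(I+A/\lambda_0)^{-1}(0)$. Resolvents are firmly nonexpansive, so
\begin{equation}\label{eq:firm}
\|x_0^*\|\le D,\qquad \|x_{j+1}^*-\bar x_j\|^2+\|x_{j+1}^*-x_j^*\|^2\le\|\bar x_j-x_j^*\|^2.
\end{equation}
Put $\Delta_j=(\E\|\bar x_j-x_j^*\|^2)^{1/2}$ and $\Delta_{-1}=D$. By \eqref{eq:contract} and \eqref{eq:firm}, we have $\Delta_j\le\Delta_{j-1}/4+\varsigma/\lambda_j$, where $\varsigma=C\ell^2\sqrt h\,\sigma_b$. Therefore
\begin{equation}\label{eq:Delta}
\lambda_j\Delta_j\le2^{-j-2}\lambda_0D+2\varsigma.
\end{equation}

\emph{Residual.} The vector $s_j=\lambda_j(z_j-x_j^*)$ belongs to $A(x_j^*)$. It satisfies $\|s_0\|\le\lambda_0D$ and
\[
s_{j+1}-s_j=\lambda_j(\bar x_j+x_j^*-2x_{j+1}^*).
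\]
By \eqref{eq:firm} and \eqref{eq:Delta}, it follows that $(\E\|s_J\|^2)^{1/2}\le2\lambda_0D+4J\varsigma$.

Let $\bar\xi$ be the error of the final batch. Since $x_J^*=\bJ_{1/L}(x_J^*-(F(x_J^*)-s_J)/L)$ and $\bJ_{1/L}$ is nonexpansive,
\begin{equation}\label{eq:last}
L\|\hat x-\bar x_J\|\le3L\|\bar x_J-x_J^*\|+\|s_J\|+\|\bar\xi\|.
\end{equation}
The vector $\hat u=L(\bar x_J-\hat x)+F(\hat x)-F(\bar x_J)-\bar\xi$ belongs to $A(\hat x)$. Using $\lambda_J=L$, we obtain
\[
(\E\|\hat u\|^2)^{1/2}\le10\lambda_0D+(8J+12)\varsigma+3\sigma/\sqrt{b'}.
\]
Each term is at most $\epsilon/3$, by the choices of $J$, $b$ and $b'$ respectively. Lemma~\ref{lem:inclusion} gives the residual bound.

\emph{Movement.} By \eqref{eq:Delta}, we have $\sum_j\Delta_j\le C(D+\varsigma/\lambda_0)$. By \eqref{eq:last}, the last step has expected length $O(\epsilon/L)=O(D)$. Summing \eqref{eq:length} over the calls and using $\lambda_0\ge\epsilon/(60D)$ bounds the expected movement by
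\[
C\ell^2D+C\ell^4h^{\min\{\gamma,1/2\}}\sigma_bD/\epsilon.
\]
The first term is at most $V/2$ by the hypothesis on $V$. The second is at most $V/2$ by \eqref{eq:b}.

\emph{Cost.} There are $(J+1)(2T+1)=O(\ell^2/h)$ batches of size $b$ and one of size $b'$. The number of samples is therefore at most
\[
C\Big(\frac{\ell^2}h+\ell^8\frac{\sigma^2}{\epsilon^2}+\ell^{10}h^{-(1-2\gamma)_+}\frac{\sigma^2D^2}{\epsilon^2V^2}\Big).
\]
The stated bounds follow from \eqref{eq:h} and $D\le V$.
\end{proof}

\section{Lower Bounds}
The hard instance is a chain of hidden directions. The response points along the next direction only after the control has moved along the current one, and the signal is proportional to that move. Each link must therefore be paid for with a large move or with many samples.

Let $\kappa\ge200$, and put
\[
m=\big\lfloor(\kappa/50)^{1/(1+\gamma)}\big\rfloor\ge2,\qquad \beta=D/\sqrt m.
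\]
Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\R^m$, and let $S$ be the shift with $S\mathbf e_j=\mathbf e_{j+1}$ and $S\mathbf e_m=0$. For $W\in\R^{n\times m}$ with orthonormal columns, define
\[
B=(I-S^\top)^\gamma(I-S),\qquad F_W(x)=\frac L4\,W(BW^\top x-\beta\mathbf e_1),\qquad X=\{0\}.
\]
For this target set, $H(x,\eta)=F_W(x)$ for every $\eta$.

\begin{lemma}\label{lem:chain}
The map $F_W$ satisfies Assumption~\ref{as:problem}, and $B_{ij}=0$ for $i>j+1$. If $|(W^\top x)_m|\le\beta/2$, then $\|F_W(x)\|\ge2\epsilon$.
\end{lemma}
\begin{proof}
The matrix $U=(I-S^\top)^\gamma$ is upper triangular, with unit diagonal and $\|U\|\le2$. This gives the zero pattern of $B$, the bound $\|B\|\le4$, and $B\one=U\mathbf e_1=\mathbf e_1$. Hence $\beta W\one$ is a solution of norm $D$.

The matrix $(I-S^\top)^{1-\gamma}$ is a finite section of a Toeplitz operator whose symbol takes values in $\Sigma_{(1-\gamma)\pi/2}=\Sigma_\theta$. It is therefore $\theta$-sectorial, and so is its inverse. Since
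\[
B=(I-S)^\top(I-S^\top)^{\gamma-1}(I-S),
\]
Lemma~\ref{lem:calculus} gives $F_W\in\M_\theta$.

For $a=W^\top x$ we have $a_m-\beta=\one^\top U^{-1}B(a-\beta\one)$. The $j$th entry of $\one^\top U^{-1}$ is $\prod_{i=1}^{j-1}(1+\gamma/i)\le e\,m^\gamma$. Thus
\[
\frac\beta2\le e\,m^{\gamma+1/2}\cdot\frac{4\|F_W(x)\|}{L},
\qquad\mbox{and so}\qquad
\|F_W(x)\|\ge\frac{LD}{8e\,m^{1+\gamma}}\ge2\epsilon. \qedhere
\]
\end{proof}

Draw $W$ from the Haar distribution, and use the oracle $G(x,\xi)=F_W(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I/n)$. For the points $x_t$ of a method, define the tail norms
\[
a_k(t)=\Big(\sum_{i=k}^m(W^\top x_t)_i^2\Big)^{1/2}.
\]
Below, $o(1)$ denotes a random variable that tends to zero in probability as $n\to\infty$, with all other parameters fixed.

\begin{lemma}\label{lem:prop}
Fix $\sigma>0$, $N$ and $V'$. In each dimension $n$, take any randomized method that makes $N$ calls and whose movement never exceeds $V'$. Then, for $1\le k<m$ and $t\le N+1$,
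\begin{equation}\label{eq:prop}
a_{k+1}(t)\le\frac{2L}\sigma\sum_{s=1}^t\|x_s-x_{s-1}\|\Big(\sum_{i=1}^{s-1}a_k(i)^2\Big)^{1/2}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $\theta\in[0,\pi/2]$, $\sigma>0$, $0<V<\infty$, $\kappa\ge200$ and $N<c\Psi$. For all sufficiently large $n$, no randomized method with at most $N$ oracle calls is an $(\epsilon,V)$-method under Assumptions~\ref{as:noise} and \ref{as:problem}. This remains true if $X=\{0\}$, $F$ is affine, and the noise is additive with law $\mathcal N(0,\sigma^2I/n)$.
\end{theorem}
\begin{proof}
Suppose that such methods exist for arbitrarily large $n$. We show that $N$ is at least a constant multiple of each of the three terms of $\Psi$. By repeating a query, we may assume that exactly $N$ calls are made.

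\emph{Step 1: the term $\sigma^2/\epsilon^2$.} Take $F(x)=(2\epsilon/D)(x-Ds/\sqrt n)$, with $s$ uniform on $\{\pm1\}^n$. Changing one sign changes the law of the transcript by Kullback--Leibler divergence $8N\epsilon^2/\sigma^2$. By Pinsker's inequality, the total variation distance is at most $2\epsilon\sqrt N/\sigma$. At any point $x$, the two values of $F_i(x)^2$ for $s_i=\pm1$ sum to at least $8\epsilon^2/n$. Summing over the coordinates gives
\[
\epsilon^2\ge\E\|F(x_{N+1})\|^2\ge4\epsilon^2\big(1-2\epsilon\sqrt N/\sigma\big).
\]
Hence $N\ge9\sigma^2/(64\epsilon^2)$.

For the other two terms we use the instances $F_W$. Put $V'=2V$, and freeze the method at its current point just before its movement would exceed $V'$. By Markov's inequality, this leaves the run unchanged with probability at least $1/2$. Suppose that, for the frozen method,
\begin{equation}\label{eq:fail}
\mathbb P\big(a_m(N+1)\le\beta/2\big)\to1.
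\end{equation}
Then Lemma~\ref{lem:chain} shows that the mean squared residual of the original method, averaged over $W$, has limit inferior at least $2\epsilon^2$. This is a contradiction, so \eqref{eq:fail} cannot hold.

\emph{Step 2: the term $\kappa^{1/(1+\gamma)}$.} We claim that $a_k(t)=o(1)$ on the event that the sequence $x_0,\dots,x_t$ changes fewer than $k$ times. For $k=1$ this holds because $x_0=0$. The induction step follows from \eqref{eq:prop}, in which only the times $s$ with $x_s\ne x_{s-1}$ contribute. Hence $N+1<m$ would imply \eqref{eq:fail}. Therefore $N\ge m-1\ge c\kappa^{1/(1+\gamma)}$.

\emph{Step 3: the mixed term.} By the choice of $m$, it suffices to prove
\begin{equation}\label{eq:mixed}
N\ge c\,\frac{m^3\sigma^2}{L^2V^2}.
\end{equation}
If $V>D\sqrt m$, this follows from Step 1 and $m\le\kappa$. So assume $V\le D\sqrt m$.

We introduce a clock that advances both with movement and with sampling. Put
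\[
\phi'_0=0,\qquad \phi_t=\phi'_{t-1}+\frac{\|x_t-x_{t-1}\|}{V'},\qquad \phi'_t=\phi_t+\frac1N.
\]
Then $\phi_{N+1}\le2$. With $\Lambda=2LV'\sqrt N/\sigma$, we claim that
\begin{equation}\label{eq:dyson}
a_k(t)\le K_k\,\phi_t^{3(k-1)/2}+o(1),\qquad K_k=\frac{V'\Lambda^{k-1}}{((k-1)!)^{3/2}}.
\end{equation}
For $k=1$ this follows from $\|x_t\|\le V'$. Assume it holds for $k$. The intervals $[\phi_i,\phi_i']$ have length $1/N$ and disjoint interiors, so
\[
\sum_{i<s}a_k(i)^2\le K_k^2N\int_0^{\phi'_{s-1}}\phi^{3k-3}\,d\phi+o(1)\le\frac{K_k^2N}{k}(\phi'_{s-1})^{3k-2}+o(1).
\]
The intervals $[\phi'_{s-1},\phi_s]$ have length $\|x_s-x_{s-1}\|/V'$ and disjoint interiors. Substituting into \eqref{eq:prop} therefore gives
\[
a_{k+1}(t)\le\frac{\Lambda K_k}{\sqrt k}\int_0^{\phi_t}\phi^{3k/2-1}\,d\phi+o(1)\le\frac{\Lambda K_k}{k^{3/2}}\,\phi_t^{3k/2}+o(1).
\]
This proves \eqref{eq:dyson}. Since $(m-1)!\ge((m-1)/e)^{m-1}$,
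\[
a_m(N+1)\le V'\Big[\Lambda\Big(\frac{2e}{m-1}\Big)^{3/2}\Big]^{m-1}+o(1).
\]
Suppose the quantity in square brackets were at most $1/10$. The first term would then be at most $2D\sqrt m\,10^{1-m}<\beta/2$, which would give \eqref{eq:fail}. Hence $\Lambda\ge cm^{3/2}$, and this is \eqref{eq:mixed}.
\end{proof}

\begin{remark}
At $\theta=\pi/2$ we have $B=I-S$ with $\|S\|\le1$, so the hard responses are co-coercive. Step 2 also shows that, in high dimension, a method must be allowed at least $m$ changes of the control, whatever its sample budget. Thus R-FIP is nearly optimal in samples and in iterations simultaneously.
\end{remark}

\begin{corollary}[Transition at $45$ degrees]
Fix $L,D,\sigma>0$ and $\theta$, and let $\epsilon\to0$. Under Assumptions~\ref{as:noise} and \ref{as:problem}, the following hold for guarantees that are uniform in the dimension.
\begin{enumerate}[(i)]
\item With movement budget $V=C_0D\log^2\kappa$, the optimal number of samples is $\widetilde\Theta(\epsilon^{-2})$ for $\theta\le\pi/4$. It is $\widetilde\Theta(\epsilon^{-3\pi/(2\pi-2\theta)})$ for $\theta\ge\pi/4$.
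\item The least movement compatible with $\widetilde O(\epsilon^{-2})$ samples is $\widetilde O(1)$ for $\theta\le\pi/4$. It is $\widetilde\Theta(\epsilon^{-(4\theta-\pi)/(4\pi-4\theta)})$ for $\theta>\pi/4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and \ref{thm:lower}. In \eqref{eq:Psi}, we have $1/(1+\gamma)\le1$ and $(1-2\gamma)/(1+\gamma)=(4\theta-\pi)/(2\pi-2\theta)$.
\end{proof}

\subsection{Deterministic IVI}
With exact evaluations, only the first term of $\Psi$ remains.

\begin{theorem}\label{thm:det}
Suppose Assumption~\ref{as:problem} holds, $\sigma=0$ and $\kappa\ge200$.
\begin{enumerate}[(i)]
\item R-FIP returns $\hat x$ with $\sup_{\eta>0}\|H(\hat x,\eta)\|\le\epsilon$. It uses $O(\kappa^{\pi/(2\pi-2\theta)}\log^5\kappa)$ evaluations of $F$, and its movement is $O(D\log^2\kappa)$.
\item In dimension $n\ge2m$, every deterministic method needs at least $m=\Omega(\kappa^{\pi/(2\pi-2\theta)})$ evaluations in the worst case, regardless of its movement.
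\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:upper} with $b=b'=1$. For (ii), we use the classical resisting oracle \cite{nemirovsky1992}. Suppose $N<m$. After $x_t$ is announced, choose the $t$th column of $W$ orthogonal to the earlier columns and to $x_1,\dots,x_t$. Choose any remaining columns orthogonal to all of $x_1,\dots,x_{N+1}$. By the zero pattern of $B$, the value $F_W(x_t)$ depends only on the first $t$ columns, so the answers are consistent. The output satisfies $(W^\top x_{N+1})_m=0$, and Lemma~\ref{lem:chain} applies.
\end{proof}

\section{Conclusions}
For monotone Lipschitz SIVIs with bounded variance, we determined the dimension-free trade-off between samples and total movement of the control, up to logarithmic factors and at every angle. Asymmetry has two effects. It raises the iteration exponent continuously from $1/2$ to $1$. Beyond $45$ degrees, it also forces a choice between moving the control far more than the distance to the solution and collecting far more data.

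Several questions remain. We have not optimized the logarithmic factors. The method uses the bounds $L,D,\sigma,\theta$, and it stores the iterates of the current stage. The stochastic lower bound is asymptotic in the dimension. Finally, for nonlinear maps we assume the inequality of Definition~\ref{def:angle}. We do not claim that it follows from a pointwise sector condition on the Jacobian, and the complexity under that condition alone is not determined here.

\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:energy}}
The map $F_\lambda$ is $2L$-Lipschitz, and $2L\bar\tau\le1$ because $\ell\ge3$. Let $\bar\xi$, $\xi'_t$ and $\xi_t$ be the batch errors at $\bar x$, $p_t$ and $x_t$. Put $R=\Delta+\bar\tau\|\bar\xi\|$ and $d=x_0-x^*$.

\emph{The first step.} Since $x^*=\bJ_{\bar\tau}(x^*-\bar\tau F_\lambda(x^*))$, we have $\|d\|\le2R$ and $\|x_0-\bar x\|\le3R$. This proves the last claim of the lemma. Also,
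\[
\bar\tau u_0=\bar x-x_0+\bar\tau\big(F_\lambda(x_0)-F_\lambda(\bar x)-\bar\xi\big),
\]
so $\bar\tau\|u_0\|\le7R$.

\emph{The recursion.} For $1\le t\le T$, let $e_t=\tau_t(F_\lambda(x_t)-F_\lambda(p_t))$. Extend $e$, $\tau\xi$ and $\tau\xi'$ by zero outside $[1,T]$, and put
\[
\nu=\tau\xi'+\sS(\tau\xi)-\sS(\tau\xi'),\qquad \chi_t=\tau_tu_0\one_{\{t\le0\}}.
\]
By \eqref{eq:pred}, the update for $x_t$ gives
\begin{equation}\label{eq:rec}
\tau u=-\sD^\alpha w+(1-\sS)e-\nu+\chi\qquad\mbox{at all times }t\le T.
\end{equation}
Since $\tau_{t-i}=q^i\tau_t$, we have $\tau_t(\sD^\rho u)_t=(\sE^\rho(\tau u))_t$. Since $y=w+d$, we have $(\sD^{\rho+\gamma}y)_t=v_t+\bar d$ for $t\le T$, where $\bar d=(1-q^2)^{\rho+\gamma}d$. Therefore
\begin{equation}\label{eq:pair}
\Gamma_\rho=\sum_{t\le T}\ip{(\sE^\rho(\tau u))_t}{v_t+\bar d}.
\end{equation}
Define
\[
\mathcal W=\|v\|_{1/2},\qquad Y=h^{\rho+\gamma}\sqrt\ell\,R,\qquad Z=\|\nu\|_{-1/2},\qquad k=v+\bar d\,\one_{[1,T]}.
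\]
The Fourier transform of $\one_{[1,T]}$ is bounded by $\min\{T,\pi/|\omega|\}$. Hence $\|\one_{[1,T]}\|_{1/2}^2\le hT+C\log T\le C\ell$, and so
\[
\|k-v\|_{1/2}\le CY,\qquad \|k\|_{1/2}\le C(\mathcal W+Y).
\]
We substitute \eqref{eq:rec} into \eqref{eq:pair} and estimate the four terms. The first three terms of \eqref{eq:rec} vanish for $t\le0$. Their contributions are thus inner products with $k$ in $\ell_2(\mathbb Z)$, and Parseval's identity applies.

\emph{Momentum term.} By causality, $\sE^\rho\sD^\alpha w$ agrees up to time $T$ with $\mathsf Pv$, where
\[
\mathsf P=\sE^\rho\,\sD^{1-1/\ell-\rho}.
\]
The two exponents are nonnegative and sum to $1-1/\ell$. By \eqref{eq:symbol}, the symbol of $\mathsf P$ has modulus between $c[\omega]$ and $C[\omega]$. Its argument is at most $(1-1/\ell)\pi/2$ in absolute value, so its real part is at least $c[\omega]/\ell$. Consequently,
\[
-\ip{\mathsf Pv}{k}\le-\frac c\ell\,\mathcal W^2+C\mathcal WY.
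\]

\emph{Correction term.} By Lipschitz continuity, \eqref{eq:pred} and $\rho\le1/2$,
\[
\|e\|_0\le2L\bar\tau\,\|\sD^{1-1/\ell-\rho}v\|_0\le CL\bar\tau\,\mathcal W.
\]
The symbol of $\sE^\rho(1-\sS)$ is bounded by $C[\omega]^{1/2}$. Hence
\[
|\ip{\sE^\rho(1-\sS)e}{k}|\le CL\bar\tau\,\mathcal W(\mathcal W+Y).
\]

\emph{Noise term.} The symbol of $\sE^\rho$ is bounded, so $|\ip{\sE^\rho\nu}{k}|\le CZ(\mathcal W+Y)$. Each of $\tau\xi$ and $\tau\xi'$ is a martingale difference sequence. At each frequency, its Fourier transform therefore has second moment at most $\sum_t\tau_t^2\sigma_b^2\le\bar\tau^2\sigma_b^2/h$. Since $\int_{-\pi}^\pi[\omega]^{-1}d\omega\le C\ell$,
\begin{equation}\label{eq:Z}
\E[Z^2]\le C\ell\,\bar\tau^2\sigma_b^2/h.
\end{equation}

\emph{Initial term.} Since $q^T\le h^3$, we have $\sum_t\|\chi_t\|=\bar\tau\|u_0\|q^T/h\le7h^2R$. The coefficients of $\sE^\rho$ have absolute sum at most $2$, and $\|v_t\|\le\|v\|_0\le h^{-1/2}\mathcal W$. The contribution of $\chi$ is therefore at most
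\[
14h^2R\,\big(h^{-1/2}\mathcal W+\|\bar d\|\big)\le CY(\mathcal W+Y),
\]
where we used $h^{3/2}R\le Y$ and $\|\bar d\|\le CY$.

Adding the four estimates gives
\[
\Gamma_\rho+\frac c\ell\,\mathcal W^2\le C(L\bar\tau\,\mathcal W+Y+Z)(\mathcal W+Y).
\]
Choose $c_0$ so small that $L\bar\tau\le c_0/\ell$ implies $CL\bar\tau\le c/(2\ell)$. Young's inequality and $\Gamma_\rho\ge0$ then yield
\[
\Gamma_\rho+\frac{\mathcal W^2}\ell\le C\ell\,(Y^2+Z^2).
\]
Take expectations, and use \eqref{eq:Z} together with $\E[R^2]\le2\Delta^2+2\bar\tau^2\sigma_b^2$. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:prop}}
Write the $i$th response as $g_i=Wf_i+\xi_i$, where $f_i=\frac L4(BW^\top x_i-\beta\mathbf e_1)$. Since $\|x_i\|\le V'$, the vectors $f_i$ are bounded independently of $n$. By the zero pattern of $B$, the coordinates $k+1,\dots,m$ of $f_i$ depend only on the coordinates $k,\dots,m$ of $W^\top x_i$. Hence
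\begin{equation}\label{eq:tail}
\|(f_i)_{k+1,\dots,m}\|\le L\,a_k(i).
\end{equation}

Let $n>2N$ and $\mathcal S_0=\{0\}$. Given $\mathcal S_{s-1}$, let $z_s$ be the unit vector along the component of $x_s$ orthogonal to $\mathcal S_{s-1}$. If that component is zero, choose any unit vector orthogonal to $\mathcal S_{s-1}$ by a fixed measurable rule. Put $\mathcal S_s=\operatorname{span}\{z_i,g_i:i\le s\}$. The vectors $z_s$ are orthonormal, and $\mathcal S_s$ contains the first $s$ queries and responses.

Condition on the random seed of the method and on the first $s-1$ responses. This fixes $z_s$. The conditional density of $W$ with respect to Haar measure is proportional to
\[
\exp\Big(-\frac n{2\sigma^2}\sum_{i<s}\|g_i-F_W(x_i)\|^2\Big).
\]
For an orthogonal matrix $O$ we have $F_{OW}(x)=OF_W(O^\top x)$. The density is therefore invariant under $W\mapsto OW$ whenever $O$ fixes $\mathcal S_{s-1}$ pointwise. Since $z_s\perp\mathcal S_{s-1}$, it follows that
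\[
\E\|W^\top z_s\|^2\le\frac m{n-2N}.
\]
In particular, $\|W^\top z_s\|=o(1)$.

The noise $\xi_i$ is independent of $W$, of $z_1,\dots,z_i$ and of $\xi_1,\dots,\xi_{i-1}$. Its inner products with these vectors, and with the columns of $W$, are therefore $o(1)$. Also $\|\xi_i\|=\sigma+o(1)$. For $s>i$ we have $z_s\perp g_i$, so
\[
\ip{z_s}{\xi_i}=-\ip{W^\top z_s}{f_i}=o(1).
\]
Thus the Gram matrix of the columns of $W$, the vectors $\xi_i/\sigma$ and the vectors $z_s$ tends to the identity in probability. With probability tending to one, its eigenvalues are at least $1/4$.

Each move can be written as
\[
x_s-x_{s-1}=\sum_{i<s}\mu_ig_i+\sum_{i\le s}\mu_i'z_i=W\sum_{i<s}\mu_if_i+\sum_{i<s}\mu_i\xi_i+\sum_{i\le s}\mu'_iz_i.
\]
On the event above,
\[
\sigma^2\|\mu\|^2+\|\mu'\|^2\le4\|x_s-x_{s-1}\|^2\le4V'^2.
\]
The coefficients are therefore bounded, and
\[
W^\top(x_s-x_{s-1})=\sum_{i<s}\mu_if_i+o(1).
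\]
By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the coordinates $k+1,\dots,m$ of this vector have norm at most
\[
\frac{2L}{\sigma}\|x_s-x_{s-1}\|\Big(\sum_{i<s}a_k(i)^2\Big)^{1/2}+o(1).
\]
Summing over $s\le t$ proves \eqref{eq:prop}. \qed

\end{document}
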